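\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\hl}{\hat{\lambda}}
\newcommand{\nrm}[1]{\|#1\|_{\Lambda}}

\begin{document}

\title{Sample Splitting in Hyperparameter Selection:\\ a Short Proof of Asymptotic Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hyperparameters of neural networks are usually chosen on a validation set. The main theorem of \citet{gong} asserts that this choice asymptotically minimizes the prediction risk, and a companion theorem asserts the same for the test loss. In this paper, we derive both from one elementary estimate. The risk and the test loss are conditional expectations of the centered validation criterion, so Jensen's inequality transfers a single bound to both. One hypothesis needs correction. If the integrability assumption of \citet{gong} is read literally, both theorems are false. If it is read as uniform integrability, we obtain every stated limit, with an explicit remainder. If it is read in the quantitative form used in the original proof, we obtain the stated rates as well. Counterexamples show that uniform integrability alone does not give those rates.
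\end{abstract}

\section{Introduction}\label{sec:1}
The performance of a neural network depends on its width, depth, learning rate and other hyperparameters. In practice these are chosen by sample splitting: the candidates are trained on one part of the data and compared on another. We first recall the theory of this procedure and then describe our contribution.

\citet{li} and \citet{shao} studied the asymptotic optimality of selection rules in linear models, meaning that the ratio of the selected loss to the smallest available loss tends to one. Proofs of such statements generally compare a nearly unbiased criterion with its target \citep[Section 3.1]{arlot}. In its plainest form, the comparison says that minimizing an approximation costs at most twice the uniform error of that approximation \citep[Lemma 8.2]{devroye}.

Another line of work gives finite-sample oracle inequalities \citep[e.g.,][]{gyorfi,vaart,feng}. \citet{blanchard} presented a short proof for bounded losses, using Bernstein's inequality and a margin condition. \citet{mitchell} allowed losses with power tails of order greater than one, again under a margin condition. Both of these arguments condition on the training set.

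\citet{gong}, abbreviated GZ below, considered a finite family of possibly unbounded networks whose trained weights converge. Their Theorem 1 concerns the risk averaged over the training set, and their Theorem 2 concerns the loss on a test set. They assume no margin condition and only a first moment for the loss differences caused by training, so the inequalities above do not apply. Theirs is the only proof we know of in this setting. It begins with a lemma on ratios of perturbed infima and then estimates the risk, the validation loss and the test loss separately.

In this paper, we make only one estimate. The centered criterion, averaged over the responses, is the test loss; averaged over everything, it is the risk. A bound in $L_1$ survives both averages, whereas a bound in probability need not. We therefore bound the criterion in $L_1$ and apply Jensen's inequality. No ratio lemma or exponential inequality is needed, and the complete proof of both theorems takes little more than a page. The centering of the criterion and one use of the mean value theorem are taken from GZ, and the factor-two comparison is the classical one cited above.

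The theorems cannot be proved exactly as printed. Assumption 3 of GZ says that a variable $\Delta_n$ is ``integrable'', and this word has three different meanings in their paper.
\begin{enumerate}
\item[(a)] Literally, it means $E\Delta_n<\infty$. We show that asymptotic optimality can then fail.
\item[(b)] According to the accompanying discussion, it serves to give $E\Delta_n\to0$, which amounts to uniform integrability. We prove all the stated limits in this case, and show that the stated rates can fail.
\item[(c)] In the proof, it is used to give $E\Delta_n$ the order that $\Delta_n$ has in probability. In this case we prove both theorems in full, including the rates.
\end{enumerate}
No other assumption is strengthened, and their Assumption 7(i) is not needed.

Section \ref{sec:2} fixes the notation. Section \ref{sec:3} states the results and explains the decomposition behind them. Section \ref{sec:4} gives the counterexamples, and Section \ref{sec:5} concludes. Appendix \ref{app:A} gives sufficient conditions for the rates. Appendix \ref{app:B} contains the proofs, which depend on neither Section \ref{sec:4} nor Appendix \ref{app:A}.

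\section{Preliminaries}\label{sec:2}
Let $S_{train}$, $S_{val}$ and $S_0$ be independent samples of sizes $n$, $n$ and $n_0$, each consisting of i.i.d.\ copies of $(X,Y)$, where $Y$ is real and integrable. The generic pair $(X,Y)$ is independent of these samples, and $\mu=E(Y|X)$. The common law may depend on $n$, so that the quantity $\xi_n$ below is allowed to tend to zero.

The hyperparameter $\lambda$ ranges over a fixed finite set $\Lambda$. It determines a network $f_\lambda(\cdot,w)$ with weights $w\in\mathbb{R}^{d(\lambda)}$, and trained weights $\hat w_n(\lambda)$ computed from $S_{train}$ by an arbitrary algorithm. Any randomness of that algorithm is counted as part of $S_{train}$. With ties broken arbitrarily, the selected hyperparameter is
\[
\hl\in\operatorname*{argmin}_{\lambda\in\Lambda}L_n(\lambda),\qquad
L_n(\lambda)=\frac1n\sum_{(x,y)\in S_{val}}\{f_\lambda(x,\hat w_n(\lambda))-y\}^2 .
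\]

We write $\hat f_\lambda=f_\lambda(X,\hat w_n(\lambda))$. For an expression in $(X,Y)$, the symbol $P_S$ denotes its average as $(X,Y)$ runs through a sample $S$; thus $L_n(\lambda)=P_{S_{val}}(\hat f_\lambda-Y)^2$. The Euclidean norm is $\|\cdot\|$, and $\nrm{g}=\max_{\lambda\in\Lambda}|g(\lambda)|$. Limits are taken as $n\to\infty$.

\section{Theoretical Results}\label{sec:3}
The two targets are the test loss and the prediction risk,
\[
L_0(\lambda)=P_{S_0}(\hat f_\lambda-\mu)^2
\qquad\text{and}\qquad
R_0(\lambda)=E(\hat f_\lambda-\mu)^2 .
\]
The expectation includes the training set. Hence $R_0$ is a deterministic function, and $R_0(\hl)$ is its value at the random point $\hl$.

\subsection{Optimality of the Selected Hyperparameter}
We number the assumptions and theorems as in GZ.

\begin{assumption}\label{a:1}
Each $\lambda\in\Lambda$ has a nonrandom $w^*(\lambda)$ with $\|\hat w_n(\lambda)-w^*(\lambda)\|=O_p(n^{-1/2})$.
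\end{assumption}
The limiting networks, their risks and the smallest of these risks are denoted by
\[
f^*_\lambda=f_\lambda(X,w^*(\lambda)),\qquad
R_0^*(\lambda)=E(f^*_\lambda-\mu)^2,\qquad
\xi_n=\min_{\lambda}R_0^*(\lambda).
\]

\begin{assumption}\label{a:2}
For each $\lambda\in\Lambda$: (i) $E|f^*_\lambda-Y|+E|f^*_\lambda-\mu|=O(1)$; (ii) $f_\lambda(X,\cdot)$ is differentiable and, for some constant $\rho>0$,
\[
G_\lambda=\sup_{\|w-w^*(\lambda)\|<\rho}\|\nabla_w f_\lambda(X,w)\|
\quad\text{satisfies}\quad EG_\lambda=O(1).
\]
\end{assumption}

\begin{assumption}\label{a:3}
The following sequence is uniformly integrable:
\[
\Delta_n=\xi_n^{-1}\max_{\lambda}\big|(\hat f_\lambda-Y)^2-(f^*_\lambda-Y)^2\big| .
\]
\end{assumption}

\begin{assumption}\label{a:4}
$\xi_n^{-1}n^{-1/2}=o(1)$.
\end{assumption}

\begin{assumption}\label{a:5}
For each $\lambda\in\Lambda$, the variances of $f^*_\lambda\cdot(Y-\mu)$ and $(f^*_\lambda-\mu)^2$ are $O(1)$.
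\end{assumption}

Assumption \ref{a:3} is reading (b). We have added the word ``uniformly'' and corrected a misprint that makes the response the input of the network. Reading (c) is the condition
\begin{equation}\label{eq:c}
E\Delta_n=O(\xi_n^{-1}n^{-1/2}).
\end{equation}
In their Appendix B.2, GZ pass to this order from the same order in probability by appealing to their Assumption 3. (They do so with $\mu$ in place of $Y$, a variant that their text identifies with $\Delta_n$.) We keep $E\Delta_n$ in the remainder, so that one statement covers both readings.

\begin{theorem}\label{t:1}
Let Assumptions \ref{a:1}--\ref{a:5} hold. Then $E\Delta_n\to0$ and
\begin{equation}\label{eq:t1}
\frac{R_0(\hl)}{\min_\lambda R_0(\lambda)}
=1+O_p(\xi_n^{-1}n^{-1/2}+E\Delta_n)=1+o_p(1).
\end{equation}
The remainder has the same bound in $L_1$. In particular, under \eqref{eq:c} the ratio is $1+O_p(\xi_n^{-1}n^{-1/2})$.
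\end{theorem}

The result for the test loss involves two more assumptions.

\begin{assumption}\label{a:6}
$\xi_n^{-1}n_0^{-1/2}=o(1)$.
\end{assumption}

\begin{assumption}\label{a:7}
The sequence $L_0(\hl)/\min_\lambda L_0(\lambda)-1$ is uniformly integrable.
\end{assumption}
This is part (ii) of Assumption 7 in GZ. We omit their part (i), which bounds the excess test loss by a constant.

\begin{theorem}\label{t:2}
Let Assumptions \ref{a:1}--\ref{a:6} hold. Then
\begin{equation}\label{eq:t2a}
\frac{L_0(\hl)}{\min_\lambda L_0(\lambda)}
=1+O_p(\xi_n^{-1}n^{-1/2}+\xi_n^{-1}n_0^{-1/2}+E\Delta_n)=1+o_p(1)
\end{equation}
and
\begin{equation}\label{eq:t2b}
\frac{E L_0(\hl)}{E\min_\lambda L_0(\lambda)}
=1+O(\xi_n^{-1}n^{-1/2}+\xi_n^{-1}n_0^{-1/2}+E\Delta_n)=1+o(1).
\end{equation}
Under \eqref{eq:c}, the term $E\Delta_n$ can be deleted from both remainders. Under Assumptions \ref{a:1}--\ref{a:7},
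\begin{equation}\label{eq:t2c}
E\Big\{\frac{L_0(\hl)}{\min_\lambda L_0(\lambda)}\Big\}=1+o(1).
\end{equation}
\end{theorem}
GZ state \eqref{eq:t2b} without a rate and under both parts of their Assumption 7. Here it requires neither part.

\subsection{Error Decomposition Interpretation}\label{sec:3.2}
For a prediction $a$, define the centered squared error
\begin{equation}\label{eq:q}
q(a)=(a-Y)^2-Y^2+\mu^2=(a-\mu)^2-2a(Y-\mu),
\end{equation}
and put $Q_S(\lambda)=P_S\,q(\hat f_\lambda)$. By the first expression, $\hl$ minimizes $Q_{S_{val}}$. By the second, averaging out the response leaves $(a-\mu)^2$. The only decomposition we need is
\begin{equation}\label{eq:dec}
Q_S(\lambda)-R_0^*(\lambda)
=P_S\big\{(\hat f_\lambda-Y)^2-(f^*_\lambda-Y)^2\big\}
+\big\{P_S\,q(f^*_\lambda)-Eq(f^*_\lambda)\big\}.
\end{equation}
The first term is the estimation error, and it contributes $E\Delta_n$ to the remainders. The second is the fluctuation of an i.i.d.\ average, and it contributes $\xi_n^{-1}|S|^{-1/2}$. Selection is asymptotically optimal when both terms are small in mean relative to the approximation error $\xi_n$.

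\section{Verification of Sharpness}\label{sec:4}
Two examples justify our treatment of Assumption \ref{a:3}. In both, the law does not depend on $n$, and
\[
\Lambda=\{1,2\},\qquad Y=\mu=0,\qquad w^*(\lambda)=0,\qquad f^*_\lambda=1 .
\]
Thus $\xi_n=1$, and Assumptions \ref{a:2}(i), \ref{a:4} and \ref{a:5} hold. It makes no difference whether $\Delta_n$ is defined with $Y$ or with $\mu$. The first candidate is always $f_1(x,w)=1+w^2$ with $\hat w_n(1)=n^{-1/2}$, so that
\[
L_n(1)=L_0(1)=R_0(1)=(1+1/n)^2 .
\]

\subsection{Rare Training Failures}
Let $X$ be uniform on $[0,1]$ and let $f_2=f_1$. Fix $c_n>0$ and $p_n\to0$. If the first training input is at most $p_n$, let $\hat w_n(2)$ be the positive solution of $(1+w^2)^2=1+c_n$. Otherwise let $\hat w_n(2)=0$. Assumptions \ref{a:1} and \ref{a:2}(ii) hold, and
\[
\Pr(\hl=2)\ge1-p_n,\qquad R_0(2)=1+c_np_n,\qquad E\Delta_n=c_np_n+O(1/n).
\]

First take $c_n=n$ and $p_n=1/n$. Then $\sup_nE\Delta_n<\infty$, but the ratio in \eqref{eq:t1} tends to $2$ in probability. Theorem 1 of GZ is therefore false under reading (a).

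Next take $c_n=1$ and any $p_n\to0$ with $np_n\to\infty$. Then $\Delta_n\le3$, so Assumption \ref{a:3} holds. With probability tending to one, the ratio equals
\[
\frac{1+p_n}{(1+1/n)^2}=1+\{1+o(1)\}E\Delta_n .
\]
The term $E\Delta_n$ in \eqref{eq:t1} is thus attained, and it can decay arbitrarily slowly even when all losses are bounded.

\subsection{Rare Inputs}
The second example concerns the test loss. Let $\Pr(X>t)=t^{-\alpha}$ for $t\ge1$, where $\alpha$ is $3/2$ or $13/8$. Let $\phi:\mathbb{R}\to[0,1]$ be smooth, equal to $0$ outside $[1,4]$ and equal to $1$ on $[2,3]$. Take the gated unit
\[
f_2(x,w)=1+wx\,\phi(w^4x),\qquad \hat w_n(2)=n^{-1/2},\qquad n_0=n^8 .
\]
With $u=w^4x$, we have $\partial_wf_2=x\{\phi(u)+4u\phi'(u)\}$, and the factor in braces is bounded. Since $EX<\infty$, Assumption \ref{a:2}(ii) holds, as do Assumptions \ref{a:1} and \ref{a:6}.

The variable $\hat f_2^{\,2}-1$ lies in $[0,24n^3]$. It vanishes for $X\le n^2$ and is at least $4n^3$ for $2n^2\le X\le3n^2$. Its mean $b_n$ therefore has exact order $n^{3-2\alpha}$, and $E\Delta_n=b_n+O(1/n)$. With probability at least $1-n^{1-2\alpha}$, no validation input exceeds $n^2$, in which case $L_n(2)=1$ and $\hl=2$. Chebyshev's inequality gives $L_0(2)=1+b_n+O_p(n^3n_0^{-1/2})$. Hence
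\[
\frac{L_0(\hl)}{\min_\lambda L_0(\lambda)}=1+b_n+O_p(1/n).
\]
For $\alpha=3/2$, reading (a) holds but the ratio does not tend to one. For $\alpha=13/8$, we have $E\Delta_n\to0$, so Assumption \ref{a:3} holds, but the remainder has order $n^{-1/4}$. Thus $E\Delta_n$ cannot be deleted from \eqref{eq:t2a} in general.

\section{Conclusion}\label{sec:5}
One first-moment bound for the centered validation criterion yields all four optimality statements of GZ, once their integrability assumption is made precise. The bound also exhibits the term $E\Delta_n$, which convergence of the weights in probability does not control. Lemma \ref{l:1} below holds at every sample size and for every finite $\Lambda$. Extending the theorems to growing families of networks therefore reduces to bounding $E\Delta_n$ and a sum of variances, which we have not attempted for particular training algorithms.

\appendix

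\section{Examples for Verifying the Rates}\label{app:A}
We give three situations in which the rates stated by GZ hold. Assumptions \ref{a:1}, \ref{a:2}, \ref{a:4} and \ref{a:5} are in force, and so is Assumption \ref{a:6} where $L_0$ is concerned. The first two situations use the moment condition
\begin{equation}\label{eq:mom}
E\big(G_\lambda^2+G_\lambda|f^*_\lambda-Y|\big)=O(1),\qquad\lambda\in\Lambda .
\end{equation}

\subsection{Weights Converging in Mean}\label{app:A1}
Suppose that \eqref{eq:mom} holds and that $\delta_\lambda=\|\hat w_n(\lambda)-w^*(\lambda)\|$ satisfies $\delta_\lambda<\rho$ and $E\delta_\lambda=O(n^{-1/2})$. The mean value theorem gives $|\hat f_\lambda-f^*_\lambda|\le\delta_\lambda G_\lambda$, so
\[
\xi_n\Delta_n\le\sum_\lambda\delta_\lambda\big(\rho G_\lambda^2+2G_\lambda|f^*_\lambda-Y|\big).
\]
Since $\delta_\lambda$ is independent of $(X,Y)$, condition \eqref{eq:c} follows. Then $\Delta_n\to0$ in $L_1$, which also gives Assumption \ref{a:3}.

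\subsection{Weights Converging in Probability}
Under \eqref{eq:mom} alone, \eqref{eq:t2a} holds without $E\Delta_n$ and without Assumption \ref{a:3}. Given $\eta>0$, choose $M$ such that $\max_\lambda\delta_\lambda\le Mn^{-1/2}$ with probability at least $1-\eta$ for large $n$. Outside this event, reset all the trained weights to their limits. For large $n$ the modified weights satisfy the conditions of Appendix \ref{app:A1}, so their test loss ratio is $1+O_p(\xi_n^{-1}n^{-1/2}+\xi_n^{-1}n_0^{-1/2})$. It agrees with the original ratio with probability at least $1-\eta$, and $\eta$ is arbitrary.

\subsection{A Unique Best Limiting Network}
Suppose that Assumption \ref{a:3} holds, that the law and the limiting weights do not depend on $n$, and that $R_0^*$ has a unique minimizer. By \eqref{eq:one}, \eqref{eq:two} and \eqref{eq:e} below, $Q_{S_{val}}$, $R_0$ and $L_0$ converge to $R_0^*$ in probability on the finite set $\Lambda$. With probability tending to one, they all have that same unique minimizer. The ratios in \eqref{eq:t1} and \eqref{eq:t2a} are then exactly one, so their rates hold without \eqref{eq:c}.

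\section{Proof of Theoretical Results}\label{app:B}
Besides elementary inequalities, we use only the fact that a uniformly integrable sequence tending to zero in probability tends to zero in $L_1$.

\subsection{Supporting Lemma}
With $q$ as in \eqref{eq:q}, set
\[
\sigma_n^2=\sum_{\lambda}\operatorname{var}q(f^*_\lambda),
\qquad
e_k=\sigma_n\xi_n^{-1}k^{-1/2}+E\Delta_n .
\]

\begin{lemma}\label{l:1}
Suppose that $\xi_n>0$ and that $\sigma_n$ and $E\Delta_n$ are finite. For $(T,k)=(R_0,n)$ and for $(T,k)=(L_0,n_0)$,
\[
E\big|\min_\lambda T(\lambda)-\xi_n\big|\le\xi_ne_k
\qquad\text{and}\qquad
E\big\{T(\hl)-\min_\lambda T(\lambda)\big\}\le2\xi_n(e_n+e_k).
\]
\end{lemma}

\begin{proof}
Let $S$ be $S_{val}$ or $S_0$, and apply $\nrm{\cdot}$ to the two terms in \eqref{eq:dec}. The norm of the first is at most an average of variables distributed as $\xi_n\Delta_n$. The squared norm of the second has mean at most $\sigma_n^2/|S|$, because a maximum of squares is at most their sum. Hence
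\begin{equation}\label{eq:one}
E\nrm{Q_S-R_0^*}\le\xi_ne_{|S|}.
\end{equation}
Since $E(Y-\mu\mid X,S_{train})=0$, identity \eqref{eq:q} gives
\[
R_0=E\,Q_{S_{val}}
\qquad\text{and}\qquad
L_0=E\big(Q_{S_0}\mid S_{train},\ \text{the inputs of }S_0\big).
\]
In both cases, Jensen's inequality and \eqref{eq:one} yield
\begin{equation}\label{eq:two}
E\nrm{T-R_0^*}\le\xi_ne_k .
\end{equation}
The first claim follows, as $|\min T-\min R_0^*|\le\nrm{T-R_0^*}$. Finally, $\hl$ minimizes $Q=Q_{S_{val}}$, so
\[
T(\hl)\le\min Q+\nrm{Q-T}\le\min T+2\nrm{Q-T},
\]
and $E\nrm{Q-T}\le\xi_n(e_n+e_k)$ by \eqref{eq:one} and \eqref{eq:two}.
\end{proof}

\subsection{Proof of Theorem \ref{t:1}}
\begin{proof}
Put $h_\lambda=\hat f_\lambda-f^*_\lambda$. With probability tending to one, $\|\hat w_n(\lambda)-w^*(\lambda)\|<\rho$, and then $|h_\lambda|\le G_\lambda\|\hat w_n(\lambda)-w^*(\lambda)\|$ by the mean value theorem. Assumptions \ref{a:1} and \ref{a:2} thus give $h_\lambda=O_p(n^{-1/2})$ and
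\[
\Delta_n=\xi_n^{-1}\max_\lambda\big|h_\lambda\{h_\lambda+2(f^*_\lambda-Y)\}\big|=O_p(\xi_n^{-1}n^{-1/2}).
\]
So $E\Delta_n\to0$ by Assumptions \ref{a:3} and \ref{a:4}, while $\sigma_n=O(1)$ by Assumption \ref{a:5}. Therefore
\begin{equation}\label{eq:e}
e_k=O(\xi_n^{-1}k^{-1/2}+E\Delta_n)=o(1)
\end{equation}
for $k=n$, and also for $k=n_0$ if Assumption \ref{a:6} holds. As $\min R_0$ is deterministic, Lemma \ref{l:1} gives, once $e_n<1$,
\[
E\Big|\frac{R_0(\hl)}{\min R_0}-1\Big|\le\frac{4e_n}{1-e_n}.
\]
This is the bound in $L_1$, and \eqref{eq:t1} follows by Markov's inequality.
\end{proof}

\subsection{Proof of Theorem \ref{t:2}}
\begin{proof}
By Lemma \ref{l:1}, \eqref{eq:e} and Markov's inequality,
\[
\xi_n^{-1}\min L_0=1+o_p(1)
\qquad\text{and}\qquad
\xi_n^{-1}\{L_0(\hl)-\min L_0\}=O_p(e_n+e_{n_0}).
\]
Dividing gives \eqref{eq:t2a}, and Assumption \ref{a:7} turns this convergence into \eqref{eq:t2c}. Once $e_{n_0}<1$, the lemma also gives
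\[
0\le\frac{EL_0(\hl)}{E\min L_0}-1\le\frac{2(e_n+e_{n_0})}{1-e_{n_0}},
\]
which proves \eqref{eq:t2b}.
\end{proof}

\end{document}
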